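# ∃ℝ-completeness and ∃ℝ-hardness of approximation for the pooling problem

Claude

*Autonomous unpublished manuscript*

We study how far the pooling problem can be reduced to linear or mixed integer linear programming by partitioning the set of pool compositions. With one quality, any accuracy is reached by a mixed integer linear program of polynomial size. The exact problem is nevertheless complete for the existential theory of the reals (∃ℝ), even with two components. With ten qualities, it is ∃ℝ-hard to estimate the optimal profit within any constant factor. Hence, unless ∃ℝ = NP, no constant factor is then guaranteed by a grid partition of exponentially small mesh, or by any mixed integer linear program constructed in polynomial time. The proof strengthens Stade's PCP theorem for ∃ℝ to arbitrarily small error with five variables per equation. We also determine which bounds on the numbers of components, pools, products and qualities leave the problem ∃ℝ-complete; all others place it in NP.

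*Key words:* Global optimization, pooling problem, duality gap, mixed integer programming, existential theory of the reals, hardness of approximation.

## Introduction

In the pooling problem, components $i=1,\dots,I$ are blended into products $j=1,\dots,J$, either directly or through pools $l=1,\dots,L$. The products must meet upper bounds on qualities $k=1,\dots,K$. Ben-Tal, Eiger and Gershovitz [5] wrote the problem in terms of the proportion $q_{il}$ of component $i$ in pool $l$, the flows $y_{lj}\ge0$ leaving the pools, and the direct flows $z_{ij}\ge0$. The amount of component $i$ in product $j$ is

$$w_{ij}=\sum_l q_{il}y_{lj}+z_{ij},$$

and the problem is

$$
\begin{aligned}
(\mathrm P)\qquad \max\ &\sum_{i,j}(d_j-c_i)w_{ij}\\
\text{subject to }\ &\sum_j w_{ij}\le A_i,\qquad \sum_j y_{lj}\le S_l,\qquad \sum_i w_{ij}\le D_j,\\
&\sum_i (C_{ik}-P_{jk})w_{ij}\le0,\qquad q\in Q.
\end{aligned}
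$$

Variables exist only for the arcs of a given network, and $Q$ is a product of unit simplices, one for each pool. The data are rational. Quality levels may be negative, since a common shift of $C$ and $P$ changes nothing. We denote the optimal value by $\mathrm{OPT}$.

For $Q'\subset Q$, let $U(Q')$ be the Lagrangian dual bound of (P) with $q$ restricted to $Q'$. A partition $\{Q_s\}$ of $Q$ gives the upper bound $\max_sU(Q_s)$. The main theorem of [5] says that a fine enough partition brings this bound arbitrarily close to $\mathrm{OPT}$. Piecewise linear relaxations and discretizations [7, 9] also replace (P) by a discrete choice followed by a linear program. They express that choice as a mixed integer linear program (MILP).

How much can such a replacement achieve? NP-hardness does not answer this, because an MILP can express every problem in NP. The appropriate class is ∃ℝ, which consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is conjectured to be larger [14]. Our results are as follows.

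- With one quality, the duality gap is at most proportional to the mesh, and an MILP of polynomial size gives any accuracy (Section 1). This elementary fact serves as a point of comparison.
- Deciding whether a given profit can be reached is ∃ℝ-complete, already for one quality and two components (Section 2).
- With ten qualities, approximating $\mathrm{OPT}$ within any constant factor is ∃ℝ-hard (Section 4). This is the main result. It follows from a theorem on real equations proved in Section 3.
- With a fixed number $J\ge2$ of products and arbitrarily many qualities, every factor smaller than $J$ is ∃ℝ-hard. We also classify all constant bounds on $I,L,J,K$. An example shows, without complexity assumptions, that doubly exponentially many parts may be needed to reduce the duality gap at all (Section 5).

For two to nine qualities, the complexity of approximation is left open.

Strong NP-hardness of pooling was proved by Alfaki and Haugland [2], and for one quality by Haugland [11]. Dey and Gupte [7] gave a polynomial-time algorithm with ratio $J$, and showed that ratio $J^{1-\varepsilon}$ is NP-hard under randomized reductions. They also found, for each fixed piecewise linear relaxation, instances with ratio close to $J$. These results leave room for an accurate MILP adapted to the instance. When $I,L,J,K$ are all unrestricted, pooling contains nonnegative matrix factorization, so ∃ℝ-hardness of the exact problem can be deduced from Shitov [15]. That deduction keeps none of the four numbers bounded.

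Sections 3 and 4 rely on Stade's recent PCP theorem for ∃ℝ [16], which has a predecessor in the real number model [4], and on parallel repetition [8, 12]. Our test follows the linearity and tensor tests of [3, 6], and its Fourier analysis is in the manner of Håstad [10]. The new step is a test for real-valued tables whose error is arbitrarily small, whatever their dimension.

## 1. Closing the duality gap for one quality

We first describe the dual bound in terms of flows. Write $Q'_l$ for the projection of $Q'$ on the simplex of pool $l$.

**Lemma 1.** *For nonempty compact $Q'$, the bound $U(Q')$ is the largest profit attainable when each arc $(l,j)$ may carry its own composition, chosen from $\operatorname{conv}Q'_l$.*

**Proof.** The Lagrangian is affine in $(y,z)$, and the coefficient of $y_{lj}$ is an affine function of the composition of pool $l$. Its supremum over $q\in Q'$ and $y,z\ge0$ is finite exactly when all these coefficients are nonpositive on the sets $\operatorname{conv}Q'_l$ and those of $z$ are nonpositive.

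Thus $U(Q')$ is the value of the conic dual of the stated problem, in which the vector of component flows on $(l,j)$ lies in the convex cone generated by $Q'_l$. Large multipliers on the demand constraints make this dual strictly feasible. Strong duality follows. □

Put $T=\sum_jD_j$, $a=\min_iA_i$ and $\kappa=\max_{i,j}|d_j-c_i|$. We assume $a>0$, deleting unavailable components beforehand.

**Theorem 1.** *Let $K=1$. If $Q'$ is compact and every $Q'_l$ has $\ell_1$-diameter at most $\delta$, then*

$$U(Q')\le \mathrm{OPT}+\kappa T(1+T/a)\,\delta. \tag{1}$$

*Moreover, an MILP with value in $[\mathrm{OPT}-\varepsilon,\mathrm{OPT}]$ can be constructed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** Take an optimal flow in Lemma 1. On all arcs leaving pool $l$, substitute a composition of lowest quality level in $Q'_l$. The quality, demand and pool constraints remain satisfied.

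The matrix $w$ changes by at most $\delta T$ in the $\ell_1$-norm. So the profit falls by at most $\kappa\delta T$, and each availability is exceeded by at most $\delta T$. Dividing all flows by $1+\delta T/a$ restores feasibility and costs at most $\kappa\delta T^2/a$. This proves (1).

Next take an optimal solution of (P). In each pool, round all proportions down to multiples of $2^{-N}$, and give the remainder to an adjacent component of lowest level. The same estimate applies with $\delta=2I\,2^{-N}$. Write the proportions with binary digits. The product of a binary variable and a bounded flow has an exact linear description, so the restricted problem is an MILP of the required size. □

## 2. Solving the one-quality problem exactly

The *decision problem* asks whether $\mathrm{OPT}$ is at least a given rational number. It belongs to ∃ℝ by the form of (P).

The problem ETR-INV asks whether a system of equations of the forms

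$$x=1,\qquad x+y=z,\qquad xy=1 \tag{2}$$

has a solution with all variables in $[\frac12,2]$. It is ∃ℝ-complete [1]. We first rewrite it in a form suited to blending. A *literal* is a variable $x$ or its complement $2-x$.

**Lemma 2.** *ETR-INV reduces in polynomial time to the solvability, in variables from $[0,2]$, of constraints of two kinds:*

(a) *a sum of $k\le3$ literals equals a given $\beta\in\frac12\mathbb Z$, where $0<\beta<2k$;*

(b) *a matrix of four variables $u_{bj}$, with $b\in\{0,1\}$ and $j\in\{1,2\}$, has rank one and entries summing to $2$.*

**Proof.** The bound $x\ge\frac12$ becomes $x+(2-s)=\frac52$ with a new variable $s$. An addition becomes $x+y+(2-z)=2$.

For an inversion, introduce a new matrix of kind (b), and impose $u_{11}+u_{12}=x$ and $u_{11}+u_{01}=y$. For any $x,y\in[0,2]$ there is exactly one such matrix, and it has $u_{11}=xy/2$. Finally impose $u_{11}=\frac12$. □

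**Theorem 2.** *The decision problem is ∃ℝ-complete for $I=2$ and $K=1$. This remains true without direct arcs, with at most three arcs leaving each pool and four entering each product, and with all data of (P) except the two availabilities taken from a fixed finite set.*

**Proof.** We encode a system from Lemma 2. The components are called $0$ and $1$. Component $b$ has quality level $b$ and price $0$, and every product has price $1$. Call a flow *tight* if every pool is full, every demand is met, and every quality bound holds with equality. We first arrange that tight flows correspond to solutions.

*Links and mixers.* A *link* of type $b$ is a pool of size $2$, fed only by component $b$, with two outgoing arcs. These arcs are called *ports* of type $b$. In a tight flow, two linked ports carry amounts summing to $2$. We shall list the ports entering each product and then pair them by links.

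A *mixer* consists of a pool fed by both components and two products fed by this pool. Each product has demand $4$, quality bound $\frac12$, and one port of each type. Let $u_{bj}$ be the amount of component $b$ that the pool sends to product $j$. Tightness at the products says that the corresponding port carries $2-u_{bj}$. If the pool has size $2$, the possible matrices $u$ are exactly those of kind (b).

*Variables.* A *cell* is a mixer whose pool has size $5$ and feeds a third product. That product has demand $1$, bound $\frac12$, and no other supply. In a tight flow the pool has level $\frac12$. The four ports therefore carry

$$x,\ 2-x\ \text{ of type }0,\qquad x,\ 2-x\ \text{ of type }1, \tag{3}$$

and every $x\in[0,2]$ is possible.

For a variable with $m$ occurrences, take $2m-1$ cells. Link the $x$-port of cell $s$ to the $(2-x)$-port of cell $s+1$, using type $s\bmod2$. All the cells then have the same $x$. There are $m-1$ links of each type, so the unused ports form $m$ quadruples (3). Assign one quadruple to each occurrence.

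*Constraints.* For a constraint (a) and each type $b$, create two products with bound $b$. The first has demand $\beta$ and $k$ ports of type $b$, intended to carry the literals. The second has demand $2k-\beta$ and $k$ ports of type $b$, intended to carry their complements.

For a constraint (b), create two mixers with pools of size $2$. The port of type $b$ at product $j$ is intended to carry $2-u_{bj}$ in the first mixer and $2-u_{1-b,j}$ in the second. For each $b$, add a product with demand $2$ and bound $b$. Its four ports have type $b$ and are intended to carry the four entries of $u$.

In both cases, each occurrence of a variable has four ports with intended flows (3). Link each of them to the complementary port of the same type in the assigned quadruple. This forces the intended flows. Hence tight flows correspond one-to-one to solutions of the system.

*Forcing tightness.* Let $T$ be the total demand. Counting one unit of link size for each port gives the following totals.

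| Part of the network | Pool size | Demand |
|---|---|---|
| Cell | $5+4$ | $9$ |
| Constraint (a) | $4k$ | $4k$ |
| Constraint (b) | $4+16$ | $20$ |

Thus $\sum_lS_l=T$. Products with bounds $0$ and $1$ occur in pairs of equal demand, so $\sum_jP_jD_j=T/2$. Set $A_0=A_1=T/2$.

A tight flow is feasible and has profit $T$. Conversely, a feasible flow of profit $T$ meets every demand, fills every pool, and uses exactly $T/2$ of component $1$. Its quality inequalities therefore sum to an equality, and the flow is tight. So $\mathrm{OPT}\ge T$ if and only if the system is solvable. □

**Example 1.** Use the matrices in Lemma 2 to impose $x_0=1$ and $x_s=x_{s+1}^2/2$ for $0\le s<n$. The resulting network has $O(n)$ pools and a unique optimal solution. One of its proportions is $x_n/2=2^{-1/2^n}$, an algebraic number of degree $2^n$.

## 3. Amplifying the gap for real equations

We use two known results.

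**Stade's theorem** [16]. *There is $\varepsilon_0>0$ such that every problem in ∃ℝ has a polynomial-time reduction to ETR-INV with the following property. Yes-instances give solvable systems. No-instances give systems in which every assignment from $[\frac12,2]$ violates at least a fraction $\varepsilon_0$ of the equations.*

In a *projection game*, two players receive a random pair of questions and answer separately. Given the questions and the first answer, at most one second answer is accepted. The *value* is the largest probability of acceptance. In the $r$-fold repetition, the players receive $r$ independent pairs at once and must win on all of them.

**Parallel repetition** [12, 8]. *For all $\eta,\delta>0$ there is $r$ such that the $r$-fold repetition of every finite projection game of value at most $1-\eta$ has value at most $\delta$.*

The number $r$ does not depend on the answer sets. The result therefore also holds for real answers, since a strategy for finitely many questions uses finitely many answers.

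The next lemma extracts a linear function from two arbitrary real tables. Write $[N]=\{1,\dots,N\}$.

**Lemma 3.** *Given positive integers $D,H,n$ and $\eta>0$, there are integers $\Lambda,N$ with the following property. Let $c_1,\dots,c_n\in\mathbb Z^D$ satisfy $\|c_i\|_\infty\le H$, and let $\tau_1,\dots,\tau_n$ be real. Let $\gamma$ be the largest fraction of the equations $\ell(c_i)=\tau_i$ satisfied by one linear function $\ell:\mathbb R^D\to\mathbb R$. Then, for all $f,f':\mathbb Z^D\to\mathbb R$,*

$$\Pr\{f(a+\lambda c_i)-f'(a)=\lambda\tau_i\}\le2\gamma+\eta, \tag{4}$$

*where $i\in[n]$, $\lambda\in[\Lambda]$ and $a\in[N]^D$ are independent and uniform.*

**Proof.** Put $e(s)=\exp(2\pi\sqrt{-1}\,s)$, and let $\|s\|$ be the distance from $s$ to $\mathbb Z$. Let

$$\Delta=f(a+\lambda c_i)-f'(a)-\lambda\tau_i.$$

This random variable takes finitely many values, so

$$\Pr\{\Delta=0\}=\lim_{X\to\infty}\frac1X\int_0^X\mathbb E\,e(\xi\Delta)\,d\xi. \tag{5}$$

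Given $\Lambda$, choose $N$ so that the box $\{1-\Lambda H,\dots,N+\Lambda H\}^D$ has at most $4N^D$ points. Fix $\xi$. Let $\psi=e(\xi f)$ on this box and $\psi'=e(\xi f')$ on $[N]^D$, both extended by zero. Parseval's identity gives

$$\mathbb E\,e(\xi\Delta)=N^{-D}\int_{[0,1]^D}\widehat\psi(\theta)\,\overline{\widehat{\psi'}(\theta)}\ \mathbb E_{i,\lambda}\,e\big(\lambda(\theta\cdot c_i-\xi\tau_i)\big)\,d\theta.$$

By the Cauchy–Schwarz inequality, $\int|\widehat\psi\,\widehat{\psi'}|\le2N^D$. Define

$$S(\theta,\xi)=\{i:\ \|\theta\cdot c_i-\xi\tau_i\|\le\Lambda^{-1/2}\}.$$

For $i$ outside this set, summing a geometric series bounds the modulus of the average over $\lambda$ by $\Lambda^{-1/2}$. Hence

$$|\mathbb E\,e(\xi\Delta)|\le\frac2n\max_\theta|S(\theta,\xi)|+2\Lambda^{-1/2}. \tag{6}$$

Consider $S\subset[n]$ with $|S|>\gamma n$. The linear relations among the $c_i$, $i\in S$, have an integer basis with $\ell_1$-norms at most some $G=G(D,H,n)$, because only finitely many configurations occur. The equations $\ell(c_i)=\tau_i$, $i\in S$, are inconsistent. So one basis vector $(\nu_i)$ satisfies

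$$\sum_{i\in S}\nu_ic_i=0,\qquad \sigma_S:=\sum_{i\in S}\nu_i\tau_i\ne0.$$

If $S(\theta,\xi)=S$ for some $\theta$, then $\|\xi\sigma_S\|\le G\Lambda^{-1/2}$. The numbers $\xi$ with this property have density at most $2G\Lambda^{-1/2}$, however small $\sigma_S$ is.

There are at most $2^n$ sets $S$. Outside a set of $\xi$ of upper density at most $2^{n+1}G\Lambda^{-1/2}$, the first term on the right of (6) is therefore at most $2\gamma$. By (5),

$$\Pr\{\Delta=0\}\le2\gamma+(2+2^{n+1}G)\Lambda^{-1/2}.$$

Taking $\Lambda$ large proves (4). □

We now consider lists of equations, with repetitions allowed, of the form

$$x_1-x_2=\lambda(x_3+x_4x_5-\mu). \tag{7}$$

The variables of a list are divided into five classes, and position $s$ always holds a variable of class $s$. The rational numbers $\lambda,\mu$ may vary between equations.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are an integer $B$ and a finite set of coefficients such that every problem in ∃ℝ reduces in polynomial time to lists (7) with these coefficients, as follows.*

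(i) *A yes-instance gives a list with a solution in $[-B,B]$ in which the variables of class $4$ are positive.*

(ii) *A no-instance gives a list in which no real assignment satisfies more than a fraction $\varepsilon$ of the equations.*

**Proof.** Start with the system given by Stade's theorem.

*The game.* Choose a random equation and a random variable occurring in it. The first player receives the equation and must give values in $[\frac12,2]$ to its variables that satisfy it. The second player receives the variable and must give the same value for it. For a no-instance, this projection game has value at most $1-\varepsilon_0/3$. Choose $r$ so that the repeated game then has value at most $\varepsilon^2/200$. Denote its questions by $u$ and $v$.

Describe an answer to $u$ by $t\in\mathbb R^{6r}$, with a separate block of six coordinates for each of the $r$ equations. A block holds the variables $x$ of its equation and a slack $s$ for each of them. Any remaining coordinates are unused. The answer is valid when the $r$ equations and all the equations

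$$(2x-1)(2-x)-s^2=0$$

hold. Call these the *local equations* of $u$. The answer required from the second player is a coordinate projection $\pi_{uv}(t)\in\mathbb R^r$.

Let $\mathcal P$ be the space of rational polynomials of degree at most two in $t$, and let $D=\dim\mathcal P$. Let $\mathcal N_u\subset\mathcal P$ be the linear span of the local equations. Each $s^2$ occurs in just one of them, and the other $r$ equations are nonconstant and use disjoint variables. Hence $1\notin\mathcal N_u$.

We can therefore choose linear maps $\mu_u:\mathcal P\to\mathbb Q$ and $c_u:\mathcal P\to\mathbb Q^D$ with

$$\ker\mu_u\cap\ker c_u=\mathcal N_u,\qquad \mu_u(1)=1,\qquad c_u(1)=0.$$

Scale $c_u$ so that it is integral on integer polynomials. Its kernel is $\mathcal N_u+\mathbb Q\cdot1$. Thus the linear maps $F:\mathcal P\to\mathbb R$ that vanish on $\mathcal N_u$ and have $F(1)=1$ are exactly

$$F=\mu_u+\ell\circ c_u,\qquad \ell:\mathbb R^D\to\mathbb R\ \text{ linear}. \tag{8}$$

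For fixed $r$ there are finitely many local systems. We fix these maps once for each of them.

*The list.* Choose an integer $M\ge4(8/\varepsilon)^4$. Draw $(u,v)$ as in the game. Independently draw affine functions $b$ on $\mathbb R^r$ and $b',b''$ on $\mathbb R^{6r}$, with coefficients uniform in $[M]$. Put

$$\phi=b\circ\pi_{uv}+b'b''\in\mathcal P.$$

Given $u$, the draw of $(v,b,b',b'')$ can be represented by a uniform list of constant length $n$, since each equation has one, two or three variables. The vectors $c_u(\phi)$ are bounded by a constant $H$. Take $\Lambda,N$ from Lemma 3 with $\eta=\varepsilon/2$.

For every draw, every $\lambda\in[\Lambda]$ and every $a\in[N]^D$, write the equation

$$f_u(a+\lambda c_u(\phi))-f'_u(a)=\lambda\big(g_v(b)+h_u(b')h'_u(b'')-\mu_u(\phi)\big). \tag{9}$$

The entries of the tables $f,f',g,h,h'$ form the five classes of variables. If the original system has $m$ equations, the list has $O(m^r)$ equations.

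*Proof of* (i). A solution of the original system gives consistent valid answers $t_u\in[0,2]^{6r}$. Let $h_u$ and $h'_u$ be evaluation at $t_u$, and let $g_v$ be evaluation at the answer to $v$. Evaluation at $t_u$ has the form (8). Take $f_u=f'_u=\ell$ for the corresponding $\ell$.

Then (9) holds and $h_u(b')\ge1$. We may choose $\ell$ as a fixed linear function of the monomials of $t_u$, so all table entries are bounded by a constant $B$.

*Proof of* (ii). Suppose that some tables satisfy more than a fraction $\varepsilon$ of the equations. Apply Lemma 3 for each $u$. By (8), we obtain maps $F_u$, vanishing on $\mathcal N_u$ and with $F_u(1)=1$, such that

$$F_u(\phi)=g_v(b)+h_u(b')h'_u(b'') \tag{10}$$

with probability at least $\varepsilon/4$. Call $(u,v,b)$ *good* if the conditional probability of (10) exceeds $\varepsilon/8$. A triple is good with probability at least $\varepsilon/8$.

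Fix a good triple, and put

$$\omega=g_v(b)-F_u(b\circ\pi_{uv}),\qquad \Phi(b',b'')=F_u(b'b'')-\omega.$$

Draw $b'_1,b'_2,b''_1,b''_2$ independently. By two applications of Cauchy–Schwarz, (10) holds for all four pairs $(b'_i,b''_j)$ with probability greater than $(\varepsilon/8)^4\ge4/M$. In that event,

$$\Phi(b'_1,b''_1)\Phi(b'_2,b''_2)=\Phi(b'_1,b''_2)\Phi(b'_2,b''_1). \tag{11}$$

This equation has degree at most four in the coefficients drawn. By the Schwartz–Zippel lemma, a nonzero polynomial of that degree vanishes with probability at most $4/M$. So (11) is an identity, valid for all rational affine functions.

Substituting $b'_1=b''_1=1$ and $b'_2=b''_2=0$ gives $(1-\omega)(-\omega)=\omega^2$. Hence $\omega=0$. Substituting $b'_2=b''_2=1$ then gives

$$F_u(b'b'')=F_u(b')F_u(b'').$$

Thus $F_u$ is evaluation at a point $t_u$, which depends only on $u$. This point is a valid answer because $F_u$ vanishes on $\mathcal N_u$. Since $\omega=0$,

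$$g_v(b)=b(\pi_{uv}(t_u)). \tag{12}$$

Finally draw $v$ and $b$, and then draw $u,u'$ independently given $v$. Both $(u,v,b)$ and $(u',v,b)$ are good with probability at least $\varepsilon^2/64$. A random $b$ takes equal values at two distinct points with probability at most $1/M$. By (12), the answers $t_u,t_{u'}$ are valid and have equal projections with probability at least

$$\varepsilon^2/64-1/M\ge\varepsilon^2/128.$$

For each $v$, fix the best $u'$ and let the second player answer $\pi_{u'v}(t_{u'})$. Let the first player answer $t_u$. Undefined answers are chosen arbitrarily. This strategy wins with probability at least $\varepsilon^2/128$, contradicting the choice of $r$. □

## 4. Bounding the profit with ten qualities

A quality constraint must hold exactly, however small the amount produced. We use this to make each product earn money only when one equation (7) holds.

**Theorem 4.**  *For every $\varepsilon\in(0,\frac12)$, it is ∃ℝ-hard to distinguish $\mathrm{OPT}\ge J/2$ from $\mathrm{OPT}\le\varepsilon J$ for instances with ten qualities. This holds when each pool is fed by two components, all demands equal $1$, all prices are $0$ or $1$, and the quality data lie in a finite set depending only on $\varepsilon$.*

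**Proof.** Take a list from Theorem 3. Introduce ten *base components* $(s,+)$ and $(s,-)$, for $s=1,\dots,5$. They have price $0$, and their quality vectors are the ten unit vectors. For each variable of class $s$, create a pool fed by $(s,+)$ and $(s,-)$. Its proportions $q_+,q_-$ represent the value $x=B(q_+-q_-)$.

For each equation, create a product of price $1$ and demand $1$, fed by the five corresponding pools. All availabilities and pool sizes are $J$, and so impose no further restriction.

Let $w\in\mathbb R^{10}_+$ list the amounts of the base components in one product, and put

$$y_s=w_{s+}+w_{s-},\qquad m_s=B(w_{s+}-w_{s-}).$$

Then $y_s$ is the flow from the pool of $x_s$, and $m_s=y_sx_s$. Let $W\subset\mathbb R^{10}$ be the subspace defined by

$$y_1=y_2=y_3=y_4,\qquad y_5=m_4,\qquad m_1-m_2=\lambda(m_3+m_5-\mu y_1). \tag{13}$$

Suppose that a delivery $w\ne0$ lies in $W$. If $y_1=0$, then $m_4=0$ and all five flows vanish, which is impossible. So $y_1>0$. Since $m_5=y_1x_4x_5$, the last equation of (13) gives (7).

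Conversely, suppose that (7) holds and $x_4>0$. The flows $(1,1,1,1,x_4)$ and all their positive multiples then give deliveries in $W$.

It remains to impose $w\in W$ by upper bounds on the qualities. Write $\mathbf 1$ for the all-ones vector. The space $W$ contains a rational vector $P$ with $\mathbf1^{\mathrm T}P=1$. For example, take $y_1=\dots=y_4=\frac14$, $m_1=-\lambda\mu/4$, and the other $y_s,m_s$ zero. Use $P$ as the vector of quality bounds of the product.

Let $\{v_h\}$ be a rational basis of $W\cap\mathbf1^\perp$. Add private components of price $1$ with quality vectors $P\pm\Gamma v_h$, joined directly to the product. If their flows are $z_h^\pm$, the quality constraints read

$$w-(\mathbf1^{\mathrm T}w)P+\Gamma\sum_h(z_h^+-z_h^-)v_h\le0. \tag{14}$$

The coordinates on the left sum to zero. Hence (14) forces equality, and $w\in W$.

Conversely, let $w\in W$ be nonnegative with $\mathbf1^{\mathrm T}w=\frac12$. Such vectors form a bounded set. For a large enough constant $\Gamma$, each of them can be completed to a solution of (14) with total direct flow at most $\frac12$.

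The profit from a product is $\mathbf1^{\mathrm T}w\le1$. In case (i) of Theorem 3, every product can earn $\frac12$. In case (ii), any choice of pool compositions allows at most $\varepsilon J$ products to earn anything. □

**Corollary 1.** *Suppose that ∃ℝ ≠ NP. Fix $\rho\ge1$, and consider instances with ten qualities and two components per pool.*

(i) *No polynomial-time algorithm constructs, for every instance, an MILP with value in $[\mathrm{OPT}/\rho,\ \rho\,\mathrm{OPT}]$.*

(ii) *Identify $Q$ with $[0,1]^L$. For every polynomial $N$ with nonnegative integer coefficients, there is an instance, of length $n$, on which the partition of $Q$ into grid cubes of side $2^{-N(n)}$ gives a dual bound greater than $\rho\,\mathrm{OPT}$.*

**Proof.** Apply Theorem 4 with $\varepsilon<1/(2\rho^2)$.

If (i) failed, the yes-instances would be exactly those whose MILP has a solution of value at least $J/(2\rho)$. This condition is in NP.

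If (ii) failed, they would be exactly those for which some grid cube has dual bound at least $J/2$. One can guess that cube and compute its bound by the linear program of Lemma 1. This condition is also in NP. □

Part (i) covers relaxations and restrictions alike, including logarithmic encodings of exponentially many breakpoints. It does not limit the time spent solving the MILP.

## 5. Application — networks with few pools or few products

In this section the number of qualities is unrestricted unless stated otherwise. We can then give each product $j$ a *recipe*, that is, any system of homogeneous linear inequalities in $(w_{ij})_i$. To impose $\sum_ir_iw_{ij}\le0$, add a quality with levels $r_i$. Give it bound $0$ at product $j$ and bound $\max_ir_i$ at all other products.

**Theorem 5.** *For every fixed $J\ge2$, it is ∃ℝ-hard to distinguish $\mathrm{OPT}=J$ from $\mathrm{OPT}\le1$.*

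**Proof.** Divide the variables of an ETR-INV system by $2$, and introduce copies. This gives an equivalent system in variables from $[0,1]$, consisting of linear constraints and of equations $x_1x_2=x_3$ on disjoint triples of variables.

First let $J=2$. Each variable $x$ is represented by a pool with two private components, the first having proportion $x$. Each pool feeds both products. For a given product, let $y_x$ be the flow received from this pool, and let $m_x=xy_x$ be the amount of the first component. Each product also receives a direct flow $t$ from a private component. All these quantities are linear in its vector of component amounts.

The first recipe requires $y_x=t$ for all $x$. It also imposes the linear constraints on the $m_x$, with their constant terms multiplied by $t$. The second recipe requires, for every triple,

$$y_{x_1}=y_{x_3}=t,\qquad y_{x_2}=m_{x_1},\qquad m_{x_2}=m_{x_3},$$

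and $y_x=t$ for variables outside the triples.

In either recipe, $t=0$ forces all inflows to vanish. Thus the first product can be made in a positive amount exactly when the linear constraints hold. The second can be made exactly when the multiplications hold. Give the products price $1$ and demand $1$. Give the components price $0$, and set availabilities and pool sizes to $J$.

For general $J$, use a separate copy of the pools for each pair of products. Each product uses one flow $t$ in all its recipes. If the system is solvable, all demands can be met. Otherwise no two products can both be made. □

The ratio $J$ achieved in polynomial time by Dey and Gupte [7] is therefore the exact threshold. Unless ∃ℝ = NP, no MILP constructed in polynomial time gives an upper bound, or a lower bound, with a smaller guaranteed ratio.

**Example 2.** Apply the construction with $J=2$ to

$$a_0=\tfrac12,\qquad a_{k+1}=a_k^2\quad(0\le k<n),\qquad s'=s+a_n,$$

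introducing copies for the squarings. Add $m_s=m_{s'}$ to the second recipe. The instance has $O(n)$ pools, components and qualities, and its data come from a fixed finite set. Making both products would require $a_n=2^{-2^n}$ and $a_n=0$. Hence $\mathrm{OPT}=1$.

Let $q(\sigma)\in Q$ give the $a_k$ and their copies the correct values, with $s=s'=\sigma$. Suppose that a part $Q'$ contains $q(\sigma)$ and $q(\sigma')$, where $\sigma'\ge\sigma+a_n$. In Lemma 1, let the arc from pool $s'$ to the first product carry proportion $\sigma+a_n$, and let all other arcs use $q(\sigma)$. Both demands are then met, so $U(Q')=2=U(Q)$.

The points $q(0),q(a_n),q(2a_n),\dots,q(1)$ must therefore lie in different parts if the bound is to improve. *Every partition into at most $2^{2^n}$ parts, of any shape, leaves the duality gap at its initial value.*

We finish by determining when the decision problem does belong to NP.

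**Lemma 4.** *Fix $p$. Let $A(\theta)$ and $b(\theta)$ have rational entries affine in $\theta\in\mathbb R^p$. Solvability of $A(\theta)x\le b(\theta)$, $x\ge0$, in the unknowns $(\theta,x)$ is in NP.*

**Proof.** If the system is solvable at some $\theta$, its polyhedron has a vertex. Guess the constraints defining that vertex. Cramer's rule expresses it through polynomials in $\theta$, which can be computed in polynomial time because $p$ is fixed.

Nonsingularity and feasibility become polynomial sign conditions in $p$ variables. For fixed $p$, their solvability is decidable in polynomial time [13]. □

**Theorem 6.** *Suppose that the numbers in a subset $\mathcal B\subset\{I,L,J,K\}$ are bounded by a constant at least $2$, and the others are unrestricted. If $\mathcal B$ has at least two members and contains $L$ or $J$, the decision problem is in NP. In every other case it is ∃ℝ-complete.*

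**Proof.** *Membership.* Discard pools with no incoming or no outgoing arc. Let $x_{il}$ be the flow from component $i$ to pool $l$. Suppose first that $L$ is bounded. Lemma 4 applies with the following parameters:

- the proportions $q_{il}$, if $I$ is bounded;
- the quality levels of the pools, if $K$ is bounded;
- the fractions $\theta_{lj}$ of each pool's throughput sent to each product, if $J$ is bounded.

In each case, fixing the parameters makes the constraints and the profit linear in the flows.

Now let $J$ and $K$ be bounded. Fix $x$ and $z$ in a feasible solution. Preserving each product's volume and its total content of each quality imposes $s=J(K+1)$ linear equations on the fractions $\theta_{lj}$. If $J$ and $I$ are bounded, preserve all $w_{ij}$ instead, using $s=IJ$ equations. Either choice preserves feasibility and profit.

There is one further equation $\sum_j\theta_{lj}=1$ for each pool. A basic solution has at most $L+s$ positive fractions, so at most $s$ pools feed more than one product. Guess those pools and the destination of every other pool. Lemma 4 applies to the at most $sJ$ remaining fractions.

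*Hardness.* Theorem 2 covers $\mathcal B\subset\{I,K\}$, and Theorem 5 covers $\mathcal B=\{J\}$. It remains to treat one pool.

Take an ETR-INV system with variables $x_1,\dots,x_n$ and $E$ inversions. Feed the pool by components $1,\dots,n$ and a filler, and represent $x_i$ by $2nq_i$. Create a master product $0$ and one product for each inversion. All are fed by the pool, have demand $2E+4$, and have a private slack component. When a demand is met, its recipe can include constant terms, by expressing them as multiples of the total inflow.

For each inversion $e$, say $x_ix_j=1$, add a component $b_e$ of availability $2$, with direct arcs to products $0$ and $e$. All other availabilities and the pool size are large enough to be irrelevant.

The master recipe requires one unit from the pool, so that $x_i=2nw_{i0}$. It imposes the linear equations and the bounds on these numbers. It also requires the amount $2-x_j$ of $b_e$ for each $e$. The recipe of product $e$ requires its inflow from the pool to equal its inflow from $b_e$, and requires $2nw_{ie}=1$.

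If all demands are met and $b_e$ is exhausted, product $e$ receives $x_j$ from the pool. Its last condition then reads $x_ix_j=1$. Conversely, every solution of the system gives such a flow, with the slack components completing the demands.

Give the products price $2$, the components $b_e$ price $0$, and all other components price $1$. The profit is the total delivery plus the total use of the $b_e$. It reaches $(E+1)(2E+4)+2E$ exactly when the system is solvable. □
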